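# An Exact Covering Formulation and a Quasi-Polynomial Approximation Scheme for Stochastic Uncapacitated Lot-Sizing with Random Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study multi-stage uncapacitated lot-sizing when the demands and all costs are random, with arbitrary dependence, and the scenario tree is accessible only through a simulator. Suppose that the number of stages, the integer demands and the nonnegative costs are at most $n$. We give a randomized policy of expected cost at most $(1+\varepsilon)\mathrm{OPT}+\varepsilon$ that runs in time $(n/\varepsilon)^{O(\varepsilon^{-4}\log^2(n/\varepsilon))}$, whatever the size of the tree. No relation between the costs of different periods or scenarios is assumed, and the result extends to nondecreasing concave production costs and convex inventory costs. The proof shows that a set covering linear program is exact on every scenario tree, and that isotonic regression rounds its solutions online without loss. We also show that $2^{\Omega(n^{1/5})}$ simulator calls can be necessary when $\varepsilon=1/(2n)$, and that separating the $(\mathcal Q,S_{\mathcal Q})$ inequalities is NP-hard on three-stage trees.

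**Key words.** Stochastic Lot-Sizing – Multi-stage Stochastic Integer Programming – Extended Formulation – Approximation Scheme

## 1. Introduction

The deterministic uncapacitated lot-sizing problem has simple exact linear programming formulations. One is given by the $(\ell,S)$ inequalities [3], and another is the facility location formulation [13]. In the stochastic problem, demands and costs are revealed along a scenario tree, and the direct analogues of these formulations [1,9] are no longer exact. Guan, Ahmed and Nemhauser [10] therefore introduced the $(\mathcal Q,S_{\mathcal Q})$ inequalities, which involve several scenarios at once, and suggested that their separation is NP-hard. These inequalities suffice for two periods [9], and they are mixing inequalities [8]. Dynamic programs [11] and exact extended formulations [23] were found later.

All of these methods read the whole tree, whose size is typically exponential in the number of stages $T$. The experiments in [10] stop at eleven stages. The standard sampling methods also have bounds that are exponential in $T$ [19,20].

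This dependence has been avoided under additional assumptions. Halman et al. [12] give a fully polynomial approximation scheme for independent demands and convex costs. For correlated demands, Levi et al. [14] and Levi and Shi [15] give efficient policies with factors 2 and 3, under restrictions that exclude speculation on costs. Chen and Goldberg [6] treat optimal stopping for an arbitrary process. Cetin, Chen and Goldberg [5] and Zhang and Jaillet [22] evaluate gradient methods recursively along sampled scenarios. They obtain additive error $\varepsilon T$ for normalized packing and convex problems, with work exponential in a power of $1/\varepsilon$. For the model of [10], with random prices and set-up costs, we know of no earlier constant-factor guarantee in time subexponential in $T$.

In this paper we give a quasi-polynomial approximation scheme for that model with polynomially bounded nonnegative data (Theorem 2). The main step is polyhedral. We use one variable for each node and each interval of units, and we require only that every unit be covered in time. An exact covering formulation results (Theorem 1), although its fractional solutions need not be mixtures of production plans. Covering programs can be solved approximately in polylogarithmically many parallel rounds [2,16], and we simulate those rounds locally, as in [5,22].

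We then show that no scheme is polynomial, or even quasi-polynomial, in both the data and $1/\varepsilon$ (Theorem 3). Finally, we confirm the separation conjecture of [10] (Theorem 4). We do not treat production capacities, and we leave open whether polynomial time is possible for fixed $\varepsilon$ with unrestricted random costs.

## 2. The Stochastic Lot-Sizing Problem

We use the tree notation of [10]. The scenario tree has a finite node set $\mathcal V$ and root $0$. Node $i$ has parent $a(i)$, stage $t(i)$ and probability $p_i>0$, and $\mathcal P(i)$ is the path from the root to $i$. The leaves $\omega\in\mathcal L$ lie in stage $T$ and are identified with scenarios.

The demands $d_i$ are nonnegative integers. We put $D_i=\sum_{j\in\mathcal P(i)}d_j$ and let $N$ be an integer upper bound on all $D_i$. With nonnegative production, set-up and holding costs $\alpha_i,\beta_i,h_i$, the problem is

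$$
\begin{aligned}
\text{(SLS)}:\quad \min\ &\sum_{i\in\mathcal V}p_i(\alpha_ix_i+\beta_iy_i+h_is_i)\\
\text{s.t. }\ &s_{a(i)}+x_i=d_i+s_i,\quad x_i\le Ny_i && i\in\mathcal V,\\
&x_i,s_i\ge0,\quad y_i\in\{0,1\} && i\in\mathcal V,
\end{aligned}
$$

where $s_{a(0)}=0$. Our guarantees refer to this objective, with no constant added or dropped.

Let $X_i=\sum_{j\in\mathcal P(i)}x_j$ be the cumulative production. Replace it by $\min\{N,\lfloor X_i+\theta\rfloor\}$, with one $\theta$ uniform on $[0,1)$. This keeps the solution feasible, creates no set-up, and does not increase the expectation of any $x_i$ or $s_i$. It therefore suffices to consider *plans*, by which we mean vectors $X\in\{0,\dots,N\}^{\mathcal V}$ with $X_i\ge X_{a(i)}$, where $X_{a(0)}=0$.

We work with the more general problem

$$
\text{(GLS)}:\quad \min_{\text{plans }X}\ \sum_{\omega\in\mathcal L}p_\omega\sum_{i\in\mathcal P(\omega)}\big[f_i(X_i-X_{a(i)})+g_{\omega i}(X_i)\big].
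$$

Here $f_i$ is concave and nondecreasing on $\{0,\dots,N\}$ with $f_i(0)=0$, and $g_{\omega i}$ is convex and nonnegative. The function $g_{\omega i}$ may depend on the future of the scenario. Thus (GLS) includes backlogging, fixed lead times, and demands that are observed only after the order is placed. For either problem, $\mathrm{OPT}$ denotes the optimal value.

The tree is given by a *simulator*. On input a node $i$, it returns an independent scenario $\omega$ through $i$, drawn with probability $p_\omega/p_i$, together with the labels and data of its nodes. A *policy* is shown the nodes of the realized scenario one at a time. At each node it may call the simulator, and it must then fix the production. We count simulator calls, operations on labels and arithmetic operations as single steps.

Our bounds depend on the magnitude of the data rather than on their bit length. Some such dependence is unavoidable, because an event of probability $1/n$ and cost $n$ is unlikely to appear in $o(n)$ samples.

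## 3. A Covering Formulation

### 3.1. The formulation

Number the units $1,\dots,N$. A *lot* is a nonempty interval $I$ of units. We introduce a variable $z_{iI}\ge0$ for each node $i$ and lot $I$, and define the *coverage* of unit $w$ at node $i$ by

$$
W_i(w)=\sum_{j\in\mathcal P(i)}\ \sum_{I\ni w}z_{jI}.
$$

For a convex function $g$, let $g^+(w)$ and $g^-(w)$ be the positive and negative parts of $g(w)-g(w-1)$. Then $g^+$ is nondecreasing, $g^-$ is nonincreasing, and

$$
g(x)=\min g+\sum_{w\le x}g^+(w)+\sum_{w>x}g^-(w). \tag{1}
$$

Following the marginal accounting of [14], we charge the future holding cost of a lot at the time it is produced:

$$
c_{iI}=f_i(|I|)+\mathbb E\Big[\sum_{j\in\mathcal P(\omega),\ t(j)\ge t(i)}\ \sum_{w\in I}g^+_{\omega j}(w)\ \Big|\ i\in\mathcal P(\omega)\Big]. \tag{2}
$$

Let $C_0=\sum_\omega p_\omega\sum_{i\in\mathcal P(\omega)}\min g_{\omega i}$, which is nonnegative. The covering formulation is

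$$
\begin{aligned}
\text{(CF)}:\quad\min\ &C_0+\sum_{i}p_i\sum_Ic_{iI}z_{iI}+\sum_\omega p_\omega\sum_{i\in\mathcal P(\omega)}\sum_wg^-_{\omega i}(w)\,u_{\omega iw}\\
\text{s.t. }\ &W_i(w)+u_{\omega iw}\ge1\qquad \omega\in\mathcal L,\ i\in\mathcal P(\omega),\ 1\le w\le N,\\
&z,u\ge0 .
\end{aligned}
$$

A plan gives a solution of the same cost. At each node where it produces, put weight one on the lot $\{X_{a(i)}+1,\dots,X_i\}$, let $u_{\omega iw}$ indicate $w>X_i$, and apply (1).

In a mixture of plans, $W_i(w)=\Pr(X_i\ge w)$ is nonincreasing in $w$. Nothing in (CF) enforces this, and adding it as a constraint would destroy the covering form. We show that it can be restored at no cost.

### 3.2. Rounding

Given $W\in\mathbb R^N_+$, take the least concave majorant of the partial sums $v\mapsto\sum_{w\le v}W(w)$ on $\{0,\dots,N\}$. Let $\Pi W$ be its vector of slopes. This is the nonincreasing isotonic regression of $W$ [4].

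The majorant depends continuously on $W$. It equals the partial sum at $0$, at $N$ and at each of its breakpoints. Hence $\Pi W$ is obtained by cutting $\{1,\dots,N\}$ into intervals and replacing $W$ by its mean on each one. For a fixed partition into intervals, we call this linear map a *block average*.

Let $\mu_W$ be the distribution on $\{0,\dots,N\}$ defined by

$$
\Pr(X\ge w)=\min\{1,\Pi W(w)\},\qquad w=1,\dots,N .
$$

**Lemma 1.** *If $X\sim\mu_W$ and $D\in\{0,\dots,N\}$, then*

$$
\mathbb E(X-D)^+\le\sum_{w>D}W(w),\qquad \mathbb E(D-X)^+\le\sum_{w\le D}(1-W(w))^+ .
$$

*Proof.* The partial sums of $\Pi W$ are at least those of $W$, with equality at $N$. Thus

$$
\mathbb E(X-D)^+\le\sum_{w>D}\Pi W(w)\le\sum_{w>D}W(w).
$$

Let $v$ be the number of units with $\Pi W(w)\ge1$. If $D\le v$, then $X\ge D$ and the second bound is immediate. Otherwise $v$ is $0$ or a breakpoint, so the two partial sums agree at $v$. Therefore

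$$
\mathbb E(D-X)^+=\sum_{v<w\le D}(1-\Pi W(w))\le\sum_{v<w\le D}(1-W(w)),
$$

which gives the second bound. □

**Lemma 2.** *Let $W'=W+\zeta\mathbf 1_I$, where $I$ is a lot and $\zeta\ge0$. There is a coupling of $X\sim\mu_W$ and $X'\sim\mu_{W'}$, computable in time polynomial in $N$, such that*

$$
X'\ge X,\qquad \Pr(X'>X)\le\zeta,\qquad \mathbb E(X'-X)\le\zeta|I| .
$$

*Proof.* For $\delta\in\mathbb R^N_+$, put $\delta(0)=\delta(N+1)=0$ and

$$
\operatorname{var}(\delta)=\sum_{w=1}^N(\delta(w)-\delta(w+1))^+ .
$$

This function is subadditive and positively homogeneous.

The map $\tau\mapsto\Pi(W+\tau\mathbf 1_I)$ is continuous on $[0,\zeta]$. At every $\tau$ it agrees with one of the finitely many affine maps $\tau\mapsto A(W+\tau\mathbf 1_I)$, where $A$ is a block average. Two distinct affine maps agree at no more than one point. By continuity, our map coincides with a single affine map between consecutive such points. It follows that

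$$
\delta:=\Pi W'-\Pi W=\sum_A\theta_A\,A\mathbf 1_I,\qquad\theta_A\ge0,\quad\sum_A\theta_A=\zeta .
$$

The vector $A\mathbf 1_I$ has entries in $[0,1]$ that sum to $|I|$. It vanishes on the blocks that miss $I$, and it equals one on the blocks that meet $I$, except possibly the first and the last. So it is unimodal, and $\operatorname{var}(A\mathbf 1_I)\le1$. Consequently

$$
\delta\ge0,\qquad\sum_w\delta(w)=\zeta|I|,\qquad\operatorname{var}(\delta)\le\zeta .
$$

The difference between the tail probabilities of $\mu_{W'}$ and $\mu_W$ is

$$
\delta'(w)=\min\{\delta(w),\,(1-\Pi W(w))^+\}.
$$

The second argument is nondecreasing in $w$. Hence $\delta'(w)-\delta'(w+1)\le(\delta(w)-\delta(w+1))^+$ for every $w$, and so $\operatorname{var}(\delta')\le\zeta$.

Since $\mu_{W'}(x)-\mu_W(x)=\delta'(x)-\delta'(x+1)$, the measures $(\mu_W-\mu_{W'})^+$ and $(\mu_{W'}-\mu_W)^+$ both have mass $\operatorname{var}(\delta')$. The tails of the second exceed those of the first by $\delta'\ge0$. Let $X'=X$ on the common part of $\mu_W$ and $\mu_{W'}$, and match these two remainders in increasing order. Then $X'\ge X$ and $\Pr(X'>X)\le\zeta$. Also $\mathbb E(X'-X)=\sum_w\delta'(w)\le\zeta|I|$. □

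We can now prove that the formulation is exact.

**Theorem 1.** *For every feasible solution $(z,u)$ of (CF) there is a random plan whose expected cost in (GLS) is at most the value of $(z,u)$. The level $X_i$ is computed in time polynomial in $N$ from $X_{a(i)}$, $W_{a(i)}$ and the values $z_{iI}$, without using the costs. In particular, the optimal value of (CF) is $\mathrm{OPT}$.*

*Proof.* Start with coverage $0$ and level $0$. At node $i$, add the vectors $z_{iI}\mathbf 1_I$ to the coverage one at a time. After each addition, draw the new level from its conditional distribution given the old level under the coupling of Lemma 2. Let $\Delta_I$ be the increase. Then $X_i\sim\mu_{W_i}$ and $X_i-X_{a(i)}=\sum_I\Delta_I$.

Fix a lot $I$. Since $f_i$ is concave and nondecreasing with $f_i(0)=0$, there are $\alpha,\beta\ge0$ such that $f_i(x)\le\beta+\alpha x$ for all $x$, with equality at $x=|I|$. By Lemma 2,

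$$
\mathbb Ef_i(\Delta_I)\le\beta\Pr(\Delta_I>0)+\alpha\,\mathbb E\Delta_I\le z_{iI}f_i(|I|).
$$

As $f_i$ is subadditive,

$$
\mathbb Ef_i(X_i-X_{a(i)})\le\sum_Iz_{iI}f_i(|I|). \tag{3}
$$

Now let $g=g_{\omega i}$. The vector $g^+$ is a nonnegative combination of indicators of sets $\{w>D\}$, and $g^-$ is a nonnegative combination of indicators of sets $\{w\le D\}$. Hence (1) and Lemma 1 give

$$
\mathbb Eg(X_i)\le\min g+\sum_wg^+(w)W_i(w)+\sum_wg^-(w)(1-W_i(w))^+ . \tag{4}
$$

We have $(1-W_i(w))^+\le u_{\omega iw}$. Sum (3) and (4) over the nodes of each scenario and average over the scenarios. By (2), the result is at most the value of $(z,u)$. □

For (SLS), the same rounding describes the dominant of the convex hull.

**Corollary 1.** *A vector $(x,y,s)$ is componentwise at least some convex combination of feasible solutions of (SLS) if and only if there is $z\ge0$ such that, for all $i\in\mathcal V$,*

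$$
W_i(w)\ge1\ \ (w\le D_i),\qquad x_i\ge\sum_I|I|z_{iI},\qquad y_i\ge\sum_Iz_{iI},\qquad s_i\ge\sum_{w>D_i}W_i(w).
$$

*Proof.* By Section 2, every feasible solution dominates an average of feasible plans, and each such plan supplies a vector $z$. Conversely, round $z$ as in Theorem 1. Lemma 1 gives $X_i\ge D_i$ with probability one and $\mathbb E(X_i-D_i)\le s_i$. Lemma 2 bounds the expected production by $x_i$ and the set-up probability by $y_i$. □

**Example.** Let $N=2$. Suppose that the root puts weight one on the lot $\{2\}$. Its coverage $(0,1)$ comes from no mixture of plans. The regression is $(\frac12,\frac12)$, so the root produces two units with probability $\frac12$. If a child puts weight one on $\{1\}$, its coverage is $(1,1)$, and it produces two units exactly when the root did not. Each node produces one unit in expectation, as its lot prescribed.

## 4. The Approximation Scheme

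### 4.1. Multi-stage covering programs

A *covering program with parameter $\nu\ge2$* on a tree with at most $\nu$ stages is defined as follows.

- Each variable $e$ belongs to a node, whose probability we denote by $p_e$, and has a cost $c_e\in[1/\nu,\nu]$.
- Each row $r$ belongs to a scenario, whose probability we denote by $p_r$, and is a set of variables on that scenario.
- Each scenario carries at most $\nu$ variables and at most $\nu$ rows.
- Each row contains a *private* variable, which belongs to the leaf and lies in no other row.

Writing $z(r)=\sum_{e\in r}z_e$, the program is

$$
\mathrm{LP}=\min\Big\{\sum_ep_ec_ez_e:\ z(r)\ge1\text{ for all }r,\ z\ge0\Big\}.
$$

The simulator reports the costs and rows of the scenario that it returns.

We use a multiplicative method with truncated gradients, of the kind developed by Allen-Zhu and Orecchia [2]. We give the analysis in full because the gradients are sampled and the number of rounds must not depend on the size of the tree.

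Fix $0<\varepsilon\le1/10$ and put

$$
\gamma=\Big\lceil\frac4\varepsilon\ln\frac\nu\varepsilon\Big\rceil,\qquad\eta=\frac{\varepsilon}{10\gamma},\qquad K=\Big\lceil\frac{2\ln(4\nu^3)+1/\varepsilon}{\eta\varepsilon}\Big\rceil .
$$

Then $(1+\varepsilon)^\gamma\ge(\nu/\varepsilon)^2$. Given multipliers $\lambda_r\ge0$, define the *load* of $e$ by

$$
L_e(\lambda)=\varepsilon+\frac1{p_ec_e}\sum_{r\ni e}p_r\lambda_r .
$$

For every vector $z$,

$$
\sum_ep_ec_e(L_e-\varepsilon)z_e=\sum_rp_r\lambda_rz(r). \tag{5}
$$

---

**Algorithm 1** (with sample size $J$, fixed below)

Set $\lambda_r=1/(2\nu^2)$ for every row.

**for** $k=1,\dots,K$ **do**

*Step 1.* At each node $i$, draw $J$ fresh scenarios through $i$. For each variable $e$ of $i$, sum $\lambda_r/c_e$ over the rows $r\ni e$ of each sampled scenario. Let $\hat L_e$ be $\varepsilon$ plus the mean of these sums.

*Step 2.* Set $z^k_e=\hat L_e^{\,\gamma}$.

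*Step 3.* For each row, set $\xi_r=\min\{1,z^k(r)-1\}$ and $\lambda_r\leftarrow(1-\eta\xi_r)\lambda_r$.

**end for**

Output $\bar z_e=\min\big\{1,\ \frac1{(1-\varepsilon)K}\sum_kz_e^k\big\}$.

---

The algorithm defines $\bar z$ on the entire tree, but only the values that are needed will be computed.

**Proposition 1.** *For a suitable $J$ polynomial in $\nu/\varepsilon$, the vector $\bar z$ is always feasible and has expected cost at most $(1+O(\varepsilon))\mathrm{LP}+O(\varepsilon)$. Its entries at any given node can be computed, consistently across calls, in time $(\nu/\varepsilon)^{O(K)}$.*

*Proof.* *Feasibility.* The load of the private variable $e$ of a row $r$ is $\varepsilon+\lambda_r/c_e$, and Step 1 computes it exactly. If $\lambda_r\ge\nu$, then $z^k(r)\ge1$ and $\lambda_r$ does not increase. Hence $\lambda_r\le2\nu$ throughout, and all loads and estimates are at most $3\nu^3$.

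Since $|\xi_r|\le1$, we have $\ln(1-\eta\xi_r)\ge-\eta\xi_r-\eta^2$. Summing over the rounds shows that the mean of $\xi_r$ is at least

$$
-\eta-\frac{\ln(4\nu^3)}{\eta K}\ge-\varepsilon .
$$

As $z^k(r)\ge1+\xi_r$, it follows that $\bar z(r)\ge1$.

*One round with accurate estimates.* Call an estimate *accurate* if $|\hat L_e-L_e|\le\varepsilon\eta/2$. Because $L_e\ge\varepsilon$, its relative error is then at most $\eta/2$. Consider a round that produces $z$ and changes $\lambda$ to $\lambda'$, and suppose for now that all its estimates are accurate. Put

$$
C=\sum_ep_ec_ez_e,\qquad B=\sum_rp_r\lambda_rz(r),\qquad Y=\sum_rp_r\lambda_r .
$$

For each variable, either $L_e-\varepsilon\ge1-3\varepsilon$, or $\hat L_e\le1-\varepsilon$ and so $z_e\le(\varepsilon/\nu)^2$. Using (5) and $\sum_ep_ec_e\le\nu^2$, we obtain

$$
C\le\frac B{1-3\varepsilon}+\varepsilon^2. \tag{6}
$$

Let $z^*\le\mathbf 1$ be an optimal solution. By (5), $Y\le\sum_ep_ec_e(L_e-\varepsilon)z^*_e$. For each variable, either $L_e-\varepsilon\le1+\varepsilon$, or $\hat L_e\ge1+\varepsilon$ and so $z_e^*\le\varepsilon z_e$. Thus

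$$
Y\le(1+\varepsilon)\mathrm{LP}+\varepsilon B. \tag{7}
$$

Let $z'_e=L_e(\lambda')^\gamma$. The loads change by factors in $[1-\eta,1+\eta]$, so $z'_e/z_e$ lies between $e^{-2\gamma\eta}$ and $e^{2\gamma\eta}$. Hence $|z'(r)-z(r)|\le\varepsilon z(r)/2$. We claim that

$$
\xi_r\,(z'(r)-1)\ge\varepsilon\,(z(r)-1-\varepsilon).
$$

If $z(r)\le2$, then $\xi_r=z(r)-1$, and the left side is at least $\xi_r^2-\varepsilon|\xi_r|\ge\varepsilon\xi_r-\varepsilon^2$. If $z(r)>2$, the left side is at least $(1-\varepsilon/2)z(r)-1\ge\varepsilon(z(r)-1)$. This proves the claim, and summing it gives

$$
\sum_rp_r\lambda_r\xi_r\,(z'(r)-1)\ge\varepsilon\,\big(B-(1+\varepsilon)Y\big). \tag{8}
$$

*Sampling errors.* Each of (6)–(8) was obtained by summing one inequality per variable or per row, with weights $p_e$ or $p_r$ of total at most $\nu$. Each such inequality depends on at most $\nu$ estimates. If one of them is inaccurate, the inequality fails by at most $U=(3\nu^3)^{\gamma+2}$.

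Conditional on the earlier rounds, $\hat L_e$ is the mean of $J$ independent variables in $[0,3\nu^3]$ with expectation $L_e$. By Hoeffding's inequality, a sample size $J$ polynomial in $\nu/\varepsilon$ makes each estimate inaccurate with probability at most $\varepsilon^2/(\nu^2U)$. Therefore (6)–(8) hold in expectation over the samples, each with an additional error of at most $\varepsilon^2$.

*Cost.* Consider the convex function

$$
\Psi(\lambda)=\frac1{\gamma+1}\sum_ep_ec_eL_e(\lambda)^{\gamma+1}-\sum_rp_r\lambda_r .
$$

Its partial derivatives at $\lambda'$ are $p_r(z'(r)-1)$. By convexity, $\Psi(\lambda)-\Psi(\lambda')$ is always at least $\eta$ times the left side of (8).

Initially all loads are at most $\varepsilon+\frac12$, so $\Psi\le\varepsilon$. At all times,

$$
\Psi(\lambda)\ge\sum_ep_ec_e\Big(\frac{L_e^{\gamma+1}}{\gamma+1}-L_ez_e^*\Big)\ge-\mathrm{LP},
$$

because each bracket is minimized at $L_e=(z_e^*)^{1/\gamma}\le1$.

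Let $\bar B,\bar C,\bar Y$ denote the expectations of $B,C,Y$, averaged over the $K$ rounds. Telescoping gives

$$
\bar B-(1+\varepsilon)\bar Y\le\frac{\mathrm{LP}+\varepsilon}{\eta\varepsilon K}+\varepsilon\le\varepsilon\,\mathrm{LP}+2\varepsilon .
$$

With (7), this yields $\bar B\le(1+O(\varepsilon))\mathrm{LP}+O(\varepsilon)$. By (6), a bound of the same form holds for $\bar C$. The expected cost of $\bar z$ is at most $\bar C/(1-\varepsilon)$.

*Running time.* To compute $z^k$ at a node, we need the current multipliers on $J$ scenarios. They are determined by $z^1,\dots,z^{k-1}$ at the nodes of those scenarios. So one evaluation makes at most $J\nu K$ recursive calls for earlier rounds, and the recursion has depth $K$.

We draw the samples for a node and round when they are first needed, and then store them. The answers have the same distribution as if all samples had been drawn in advance. Since $J$ and $K$ are polynomial in $\nu/\varepsilon$, the time bound follows. □

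### 4.2. The policy

**Theorem 2.** *Let $n\ge2$ and $0<\varepsilon<1$. Consider an instance on any finite tree, given by a simulator, of one of the following kinds:*

*(i) an instance of (GLS) in which $T$, $N$ and all values of the functions $f_i$ and $g_{\omega i}$ are at most $n$;*

*(ii) an instance of (SLS) in which $T$, the integer demands and the nonnegative costs are at most $n$.*

*There is a randomized policy that, given $n$ and $\varepsilon$, is always feasible, has expected cost at most $(1+\varepsilon)\mathrm{OPT}+\varepsilon$, and runs in total time*

$$
(n/\varepsilon)^{O(\varepsilon^{-4}\log^2(n/\varepsilon))}.
$$

*Proof.* After rescaling $\varepsilon$, it suffices to assume $\varepsilon\le1/10$ and to prove the bound $(1+O(\varepsilon))\mathrm{OPT}+O(\varepsilon)$.

(i) Apart from the constant $C_0$, (CF) is a covering program whose private variables are the $u_{\omega iw}$. Each scenario carries at most $2n^3$ variables and $n^2$ rows, and all costs $c_e$ lie in $[0,2n^2]$.

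Put $\nu=\lceil4n^3/\varepsilon\rceil$. Estimate the expectations in (2) from $\nu^4$ scenarios per node, drawn on demand and stored, and add $1/\nu$ to every cost. The resulting costs $\hat c_e$ lie in $[1/\nu,\nu]$ and satisfy $\mathbb E|\hat c_e-c_e|\le2/\nu$. Hence

$$
\mathbb E\sum_ep_e|\hat c_e-c_e|\le\varepsilon .
$$

This sum bounds the change in the objective simultaneously for all solutions with entries in $[0,1]$.

Apply Proposition 1 conditionally on $\hat c$. Since $C_0\ge0$, and since the optimal value of (CF) is $\mathrm{OPT}$, we obtain a feasible solution of (CF) whose expected true value is at most $(1+O(\varepsilon))\mathrm{OPT}+O(\varepsilon)$.

On reaching node $i$, the policy computes the entries $\bar z_{iI}$ and performs the rounding step of Theorem 1. The samples that define $\bar z$ may be regarded as drawn in advance, independently of the realized scenario. So Theorem 1 gives the cost bound. The time bound follows from $K=O(\varepsilon^{-4}\log^2(n/\varepsilon))$.

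(ii) Take $N=n^2$, let $f_i(x)=\beta_i+\alpha_ix$ for $x>0$, and let

$$
g_{\omega i}(x)=h_i(x-D_i)^++3n^4(D_i-x)^+ .
$$

This instance of (GLS) has data bounded by a polynomial in $n$, and its optimal value is at most that of (SLS). Run the policy of part (i) to obtain $X_i$, and actually produce up to the level $\max\{X_i,D_i\}$. This is always feasible.

On a scenario where $X$ has no shortage, the cost is unchanged. On any other scenario, the actual cost is at most $n^2+n^3+n^4$, whereas $X$ pays a penalty of at least $3n^4$. □

If $\mathrm{OPT}\ge1$, the guarantee is the multiplicative factor $1+2\varepsilon$. This holds in (SLS), for example, when $d_0\ge1$ and $\beta_0\ge1$.

## 5. A Lower Bound on the Number of Samples

We show that the exponent in Theorem 2 must contain a power of $1/\varepsilon$. The construction applies Shamir's secret sharing [18] recursively, and tests a claimed secret in the manner of the sum-check protocol [17].

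Fix $k\ge1$ and a prime $q$ with $2k+3\le q\le4k+6$. Identify $\mathbb F_q$ with $\{0,\dots,q-1\}$. We assign a value $\sigma(\rho)$ to every sequence $\rho$ of at most $k$ nonzero field elements. The value $\sigma(\emptyset)$ is uniform. For each $\rho$ of length less than $k$, choose an independent uniform slope $b(\rho)$, and put

$$
\sigma(\rho,r)=\sigma(\rho)+b(\rho)\,r .
$$

We call the values of the sequences of length $k$ *final values*.

**Lemma 3.** *If a procedure adaptively reads fewer than $2^k$ final values, then what it reads is independent of $\sigma(\emptyset)$.*

*Proof.* Consider first a fixed set of fewer than $2^k$ sequences, and use induction on $k$. The case $k=0$ is trivial. At most one element $r$ begins $2^{k-1}$ or more of the sequences. For every other first element $r'$, the distribution of the values read below $r'$ does not depend on $\sigma(r')$, by induction.

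The subtrees are independent given the first-level values. Also $\sigma(r)$ is uniform given $\sigma(\emptyset)$, since $r\ne0$. This proves the claim for a fixed set.

For an adaptive procedure, fix its random choices. Each transcript is then the event that a fixed set of final values takes prescribed values. Its probability does not depend on $\sigma(\emptyset)$. □

**Theorem 3.** *For infinitely many $n$, every policy that meets the feasibility and cost guarantees of Theorem 2(ii) with $\varepsilon=1/(2n)$ makes $2^{\Omega(n^{1/5})}$ simulator calls in the worst case.*

*Proof.* *An auxiliary problem.* There are $H=k(q+1)+2$ periods. They consist of a first period, then $k$ blocks, then a last period. Block $j$ has the periods $(j,0),\dots,(j,q)$. An independent uniform nonzero element $r_j$ is revealed in period $(j,0)$.

There are $N=kq^2+1$ *tracks*, numbered $1,\dots,N$ in order of generation. Each track has a *window* of consecutive periods.

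- For $j\le k$, generation $j$ has one track for each affine function $\varphi$ on $\mathbb F_q$. Its window starts in period $(j-1,\varphi(0)+1)$, or in the first period if $j=1$. It ends in period $(j,\varphi(r_j))$.
- Generation $k+1$ has a single track. Its window runs from period $(k,\sigma(r_1,\dots,r_k)+1)$ to the last period.

Here the additions of 1 are in the integers. Let $\kappa_t(x)$ be $0$ if period $t$ is an endpoint of the window of track $x$, be $1$ if it is interior to the window, and be $3$ otherwise. Put $\kappa_t(0)=3$. Given $\sigma$, the function $\kappa_t$ depends only on the elements revealed by period $t$.

For integers $0=X_0\le X_1\le\dots\le X_H\le N$, let $m$ be the number of strict increases, and define

$$
G=3m+\sum_{t=1}^H\kappa_t(X_t).
$$

Let $o$ be the number of periods with $\kappa_t(X_t)=3$. Each track visited contributes at most two zeros, so $G\ge H+m+2o$. Period $(j,0)$ lies only in windows of generation $j$, and the last period lies only in the window of generation $k+1$. Thus every generation that is skipped adds to $o$, and $m+o\ge k+1$. Hence $G\ge H+k+1$.

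Equality holds exactly when one track of each generation is used, precisely during its window. The windows must then fit together, so the functions $\varphi_1,\dots,\varphi_k$ of these tracks satisfy

$$
\varphi_{j+1}(0)=\varphi_j(r_j)\quad(j<k),\qquad\varphi_k(r_k)=\sigma(r_1,\dots,r_k). \tag{9}
$$

A planner who knows $\sigma$ attains equality without anticipation. It takes $\varphi_j(r)=\sigma(\rho)+b(\rho)r$ with $\rho=(r_1,\dots,r_{j-1})$.

*The lot-sizing instance.* Let $\tau$ be uniform on $\{1,\dots,H\}$ and $w$ be uniform on $\{1,\dots,N\}$, independently of everything else. Put $\pi_t=\Pr(\tau\ge t)$. All production costs are zero, and a node's label records only the random events revealed so far.

- In stages $t\le\tau$, the scenario follows the auxiliary problem. The demand is zero, and the set-up and holding costs both equal $3/\pi_t$.
- Stage $\tau+1$ reveals $\tau$ and $w$. It has demand $w$, no holding cost, and set-up cost $HN\,(3-\kappa_\tau(w)+\kappa_\tau(w-1))$.
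- Any remaining stages, up to $T=H+1$, have zero data.

All data lie in $[0,n]$, where $n=6HN=\Theta(k^5)$.

Let $X_t$ be the cumulative production of a policy in period $t$ when $\tau\ge t$. Rounding it down into $\{0,\dots,N\}$ does not increase the cost. Stage $\tau+1$ needs a set-up exactly when $X_\tau<w$. After averaging over $\tau$ and $w$, the holding cost in period $t$ and the set-up cost for $\tau=t$ add up to

$$
3X_t+\sum_{w>X_t}\big(3-\kappa_t(w)+\kappa_t(w-1)\big)=\kappa_t(X_t)+3N-\kappa_t(N).
$$

Each strict increase of $X_t$ costs $3$ in expectation. So the expected cost is $\mathbb EG$ plus a constant of at most $3HN$ that does not depend on the policy. In particular, $\mathrm{OPT}\le4HN$. Since $G$ is an integer, the excess of a policy over $\mathrm{OPT}$ is at least $\Pr(G>H+k+1)$.

*Policies with few samples.* Choose $\sigma$ at random, and suppose that the policy makes fewer than $2^k$ simulator calls. Each scenario reveals at most one final value. By Lemma 3, $X_1$ is independent of $\sigma(\emptyset)$.

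Let $\varphi_j$ be the function of the track held just before block $j$, or zero if no track of generation $j$ is held then. It is chosen before $r_j$ is revealed. If (9) holds, then either $\varphi_1(0)=\sigma(\emptyset)$, or for some $j$ we have

$$
\varphi_j(0)\ne\sigma(r_1,\dots,r_{j-1})\quad\text{and}\quad\varphi_j(r_j)=\sigma(r_1,\dots,r_j).
$$

The first event has probability $1/q$. Two distinct affine functions agree at no more than one point, so each of the other $k$ events has probability at most $1/(q-1)$. Therefore

$$
\Pr(G=H+k+1)\le\frac{k+1}{q-1}\le\frac12 .
$$

For some $\sigma$, the expected cost is thus at least $\mathrm{OPT}+\frac12$. But $\varepsilon(\mathrm{OPT}+1)\le5HN/(12HN)<\frac12$, so the policy violates the guarantee. □

## 6. Separation of $(\mathcal Q,S_{\mathcal Q})$ Inequalities

Every row of (CF) lies on a single scenario. We close by showing that the multi-scenario inequalities of [10] are hard to separate.

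Their definition is as follows. Let $\mathcal Q$ be a set of non-root nodes with distinct values $D_j$, none of which is an ancestor of another. The members of $\mathcal Q$ in any subtree must be consecutive when $\mathcal Q$ is ordered by $D_j$.

For $i\in\mathcal V_{\mathcal Q}=\bigcup_{j\in\mathcal Q}\mathcal P(j)$, let $\overline D(i)$ be the largest $D_j$ over the members in the subtree of $i$. Let $\widetilde D(i)$ be the largest $D_j\le\overline D(i)$ over the other members, or $0$ if there is none. With $D_{a(0)}=0$, put

$$
\Delta(i)=\overline D(i)-\max\{\widetilde D(i),D_{a(i)}\}.
$$

For $S_{\mathcal Q}\subseteq\mathcal V_{\mathcal Q}$, the inequality is

$$
\sum_{i\in S_{\mathcal Q}}x_i+\sum_{i\in\mathcal V_{\mathcal Q}\setminus S_{\mathcal Q}}\Delta(i)\,y_i\ge\overline D(0).
$$

**Theorem 4.** *It is NP-complete to decide whether a given point violates a $(\mathcal Q,S_{\mathcal Q})$ inequality, even if the tree has three stages and the point satisfies all $(\ell,S)$ inequalities.*

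*Proof.* Membership in NP is clear. Satisfiability is NP-complete when every variable occurs at most three times [21]. After eliminating pure literals and changing signs, each variable has one negative occurrence and one or two positive occurrences.

*A colouring problem.* We construct positions $1,\dots,m$, with $m\ge2$, each having a list of colours. Every occurrence of a variable is a colour. The positions are arranged in groups.

- A variable with negative occurrence $c^-$ has a group with one position for each positive occurrence $c^+$. The list of that position is $\{c^+,c^-\}$.
- A clause has a group of one position, whose list consists of the occurrences in the clause.
- Consecutive groups are separated by a position whose list is a single new colour.

Call a colouring from these lists *connected* if every colour class is an interval.

Suppose the formula is satisfied. Colour the positions of each true variable by $c^-$, and those of each false variable by their own colours $c^+$. Colour each clause by an occurrence that satisfies it. This colouring is connected.

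Conversely, a connected colouring uses no colour in two groups. The clauses cannot use both $c^+$ and $c^-$ for the same variable, because the position with list $\{c^+,c^-\}$ needs one of them. So the colours of the clauses give a satisfying assignment.

*The tree and the point.* The root has demand 1. It has one child of demand 1 for each colour. Below a colour there is a leaf of demand $v$ for each position $v$ whose list contains that colour. Put

$$
y_0=1,\qquad x_0=2+\frac m2-\frac1{m+1}.
$$

In stage two, put $x_i=y_i=0$. At a leaf of demand $v$, put $y_i=v/(m+1)$ and $x_i=vy_i$.

Let the leaves in $\mathcal Q$ have demands $v_1<\dots<v_l$, and put $v_0=0$. The coefficient $\Delta$ of the $j$-th leaf is $v_j-v_{j-1}$. A violated inequality must have $0\in S_{\mathcal Q}$, and its left side is smallest when $S_{\mathcal Q}$ contains no leaf. Hence some inequality for $\mathcal Q$ is violated if and only if

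$$
\sum_{j=1}^l(v_j-v_{j-1})\Big(1-\frac{v_j}{m+1}\Big)>\frac m2-\frac1{m+1}. \tag{10}
$$

The left side equals $\sum_{v=1}^m\big(1-v'/(m+1)\big)$, where $v'$ is the least $v_j\ge v$, or $m+1$ if there is none. It is $m/2$ if every position occurs, and at most $m/2-1/(m+1)$ otherwise.

So (10) holds exactly when $\mathcal Q$ contains one leaf for every position. Such a choice of leaves meets the consecutiveness condition exactly when it is a connected colouring. Thus a violated inequality exists if and only if the formula is satisfiable.

Finally, the $(\ell,S)$ inequalities with $\ell\ne0$ are the case $|\mathcal Q|=1$, and they hold because $m\ge2$. Those with $\ell=0$ hold because $x_0\ge1$ and $y_0=1$. □
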